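\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand\de{\mathrm{d}}
\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Spitzer's Formula and Synchronized L\'evy Networks\\ with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study an open fluid network, started empty, with arbitrary routing and an arbitrary multivariate L\'evy net input. Replacing the positive part in Spitzer's formula by the solution of a linear complementarity problem yields an explicit infinitely divisible law. We prove that its Laplace-Stieltjes transform bounds that of the workload vector from above, at an exponential time and, for a stable network, in steady state. The two laws coincide if and only if the network is {\em synchronized}. This is a condition on the routing and on the support of the input, whose main part is that the stations become overloaded in a fixed order. Every network fed by a single L\'evy source is synchronized, also when its routes merge and form loops. If it is stable, its joint steady-state transform is a finite product of ratios of single-queue transforms.
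\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60G51, 60K25, 60E15, 90B15.

\section{Introduction}
\label{intro}

We study an open network of $n$ stations through which fluid flows. A fraction $p_{ij}$ of the output of station $i$ is sent to station $j$. Routes may split, merge and form loops, provided that all fluid eventually leaves. The network starts empty and, with $R=I-P^T$, its buffer content process is $Z=X+RL$. Here the net input $X$ is an $n$-dimensional L\'evy process, and $L_i$ is the capacity that station $i$ has lost by being empty. For a single queue, observed at an independent exponential time $\tau_q$ of rate $q$, the law of $Z$ is given for every input by Spitzer's formula \cite{Spitzer,Kyprianou}:
\begin{equation}\label{eq:spitzer}
Ee^{-\alpha Z(\tau_q)}=\exp\left(-\int_0^\infty\frac{e^{-qt}}{t}\,E\left(1-e^{-\alpha X(t)^+}\right)\de t\right).
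\end{equation}
Our subject is what becomes of this formula in a network.

Joint transforms for an arbitrary number of stations have been found for tandem and parallel systems with ordered inputs by Kella and Whitt \cite{kw1992}, Kella \cite{kella1993} and Badila et al.\ \cite{bbrw}, and for trees with ordered rates by D\k{e}bicki, Dieker and Rolski \cite{ddr}. Our starting point is the paper of Kella and Boxma \cite{kb}. They treat parallel queues without negative jumps whose successive inputs differ by dependent subordinators, and decompose the steady state into $n$ independent vectors. None of these models has routes that merge or form loops, a restriction that is still in force in the recent paper \cite{dkm}. With feedback, the explicit results known to us concern Brownian networks of product form \cite{hw}, and two stations with either Brownian input \cite{fr} or independent inputs without negative jumps \cite{bi}. See \cite{dm} for an overview.

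To describe our results, let $\pi(\xi)$ be the vector of rates at which the buffers grow when the net input is the linear function $t\mapsto t\xi$. The map $\pi$ is piecewise linear, and for one station it is the positive part. We compare the true law with the formula
\begin{equation}\label{eq:intro}
Ee^{-a^TZ(\tau_q)}=\exp\left(-\int_0^\infty\frac{e^{-qt}}{t}\,E\left(1-e^{-a^T\pi(X(t))}\right)\de t\right),
\end{equation}
where $q>0$, or $q=0$ (steady state) if the network is stable.
\begin{itemize}
\item For every routing matrix and every L\'evy input, \eqref{eq:intro} holds with ``$\le$'' whenever $a\ge Pa$ (Theorem~\ref{thm1}). This covers the total content and the joint transform of the workload vector $R^{-1}Z$. It gives an explicit lower bound for the mean workloads.
\item Formula \eqref{eq:intro} holds for all $a\ge0$ if and only if the network is synchronized in the sense of Section~\ref{model} (Theorem~\ref{thm2}). Such a network is, path by path, a linear image of ordered parallel queues like those of \cite{kb}. Thus, up to a linear change of variables, the ordering assumed in the works above is also necessary for Spitzer's formula.
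\item Every network with a single source, $X(t)=vJ(t)+ct$ with $v\ge0$ and $J$ a real L\'evy process, is synchronized, whatever its routing and rates. In the stable case its steady-state transform is a finite product, which is in closed form when $J$ has no negative jumps (Theorem~\ref{thm3}).
\end{itemize}

The proof of the inequality expands the logarithm of the transform over the ways of cutting a circle. This produces an alternating sum. The key observation is that, by the monotonicity of the network, this sum is a multiple of the probability of a union of events. The use of cyclic rotations goes back to Spitzer \cite{Spitzer}, and reading a transform as the probability of avoiding exponential marks is the classical method of collective marks. A different extension of fluctuation theory to $\RR^n$, through exit times from cones, is due to Greenwood and Shaked \cite{gs}.

Section~\ref{model} sets up the model and lists the known facts that we use. Section~\ref{main} contains the three theorems and their proofs. It closes with remarks on networks with several sources, on the size of the gap in the inequality, and on the scope of the characterization.

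\section{The model and preliminaries}
\label{model}

Inequalities between vectors are meant coordinatewise, and a {\em path} is a right-continuous function with left limits. Let $P$ be a substochastic $n\times n$ matrix with spectral radius less than one, and let $R=I-P^T$. Then $R$ and all its principal submatrices have nonnegative inverses. For every path $x$ in $\RR^n$ with $x(0)\ge0$ there is a unique pair of paths $(z,l)$ such that $l$ is nondecreasing, $l(0)=0$, and
\begin{equation}\label{eq:SP}
z=x+Rl\ge0,\qquad \int_0^\infty z_i(t)\,\de l_i(t)=0,\quad 1\le i\le n .
\end{equation}
We need two properties of this solution. For existence, uniqueness and (F1), see \cite{hr} and Section~14.2 of \cite{whitt}; for (F2), see Theorem~6 of \cite{kw1996}.
\begin{itemize}
\item[(F1)] The map $x\mapsto(z,l)$ is Lipschitz for the supremum norm on $[0,t]$, with a constant $\kappa$ that depends only on $P$.
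\item[(F2)] If $x'-x$ is nonnegative and nondecreasing, then $z'\ge z$ and $l-l'$ is nondecreasing.
\end{itemize}
By uniqueness, the map is positively homogeneous and commutes with continuous, strictly increasing changes of time.

Let $X$ be any L\'evy process in $\RR^n$ with $X(0)=0$, and let $(Z,L)$ solve \eqref{eq:SP} for $x=X$. A fluid network with external input vector $J$ and processing rates $r$ has $X(t)=J(t)-Rrt$. Brownian $X$ gives the reflected Brownian motion of \cite{hr}. The {\em workload} vector is $W=R^{-1}Z$: its $i$th coordinate is the total amount of processing that the fluid now in the network requires from station $i$. We call the network {\em stable} if $E|X(1)|<\infty$ and all coordinates of $R^{-1}EX(1)$ are negative. In that case $Z(t)$ converges in distribution to a finite vector $Z^*$ \cite{kw1996}, and we put $Z(\tau_0)=Z^*$.

The static counterpart of \eqref{eq:SP} is a linear complementarity problem. For $\xi\in\RR^n$ there is a unique pair of vectors $\pi(\xi),\lambda(\xi)$ with
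\begin{equation}\label{eq:LCP}
\pi(\xi)=\xi+R\lambda(\xi)\ge0,\qquad\lambda(\xi)\ge0,\qquad\pi(\xi)^T\lambda(\xi)=0 .
\end{equation}
Both maps are continuous, piecewise linear and positively homogeneous, and
\begin{itemize}
\item[(F3)] $\lambda(\xi)\le y$ for every $y\ge0$ such that $\xi+Ry\ge0$;
\end{itemize}
see \cite{cps}, in particular Section~3.11. The path $x(t)=t\xi$ has $z(t)=t\pi(\xi)$ and $l(t)=t\lambda(\xi)$. Hence, by (F2), $\pi$ is nondecreasing and $\lambda$ is nonincreasing. Station $i$ is {\em overloaded} by $\xi$ if $\pi_i(\xi)>0$, and {\em underloaded} if $\lambda_i(\xi)>0$.

We call the network {\em synchronized} if there are a closed convex cone $K\subset\RR^n$, with $\PP(X(t)\in K)=1$ for all $t$, and a numbering of the stations such that, for every $\xi\in K$,
\begin{itemize}
\item[(S1)] $\pi_i(\xi)\lambda_j(\xi)=0$ whenever $i<j$;
\item[(S2)] $(R_{DD})^{-1}\xi_D\le0$, where $D=\{i\,|\,\pi_i=0\text{ throughout }K\}$.
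\end{itemize}
Condition (S1) says that underloaded stations always precede overloaded ones. Condition (S2) is void if every station can be overloaded. Otherwise it requires that the stations which cannot be overloaded stay empty even while all the others work at full rate. The model of \cite{kb} has $R=I$, $K=\{\xi\,|\,\xi_1\le\ldots\le\xi_n\}$ and $D=\emptyset$.

Finally, we introduce rotations. Let $x$ be a path on $[0,t]$ with $x(0)=0$, and extend it to $\RR$ by $x(v+t)=x(v)+x(t)$. For $u\le v$, let $z(u,v)$ and $l(u,v)$ be the content and the lost capacity at time $v$ of the network that is started empty at time $u$ and driven by the increments of $x$. Both are unchanged when $t$ is added to $u$ and $v$. From a time $u'\ge u$ onwards, the network started at $u$ evolves as a network with initial content $z(u,u')\ge0$. So (F2) gives, for $u\le u'\le v\le v'$,
\begin{equation}\label{eq:mono}
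z(u,v)\ge z(u',v),\qquad 0\le l(u,v')-l(u,v)\le l(u',v')-l(u',v).
\end{equation}
By (F3) we have $l(u,u+t)\ge\lambda(x(t))$ for every $u$. We define
\begin{equation}\label{eq:d}
d(x)=\inf_{0\le u<t}\ \sum_{i=1}^n\bigl(l_i(u,u+t)-\lambda_i(x(t))\bigr)\ \ge0 .
\end{equation}
For one station, the cycle lemma states that $d(x)=0$. In a network this may fail. The functional $d$ is positively homogeneous, invariant under changes of time and, by (F1), Lipschitz with a constant that does not depend on $t$.

Starting at $u'>u$ amounts to starting at $u$ with the path $v\mapsto x(v\vee u')-x(u')$, which differs from $x(v)-x(u)$ by at most $\sup_{u\le v\le u'}|x(v)-x(u)|$. It follows from (F1) that $u\mapsto l(u,u+t)$ is right-continuous, and that it is continuous if $x$ is.

\section{The main results}
\label{main}

We first prove the inequality for all networks (Theorem~\ref{thm1} and Corollary~\ref{cor1}). We then determine when it is an equality (Theorem~\ref{thm2} and Corollary~\ref{cor2}), and finally solve the networks with a single source (Theorem~\ref{thm3}).

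\bigskip
\noindent{\bf An inequality for every network}

\smallskip\noindent
Fix $\alpha,\beta\in\RR^n_+$, put $\gamma=\alpha+\beta$, and let
\begin{equation}\label{eq:g}
g(\xi)=\alpha^TR^{-1}\pi(\xi)+\beta^T\lambda(\xi)=\alpha^TR^{-1}\xi+\gamma^T\lambda(\xi)\ \ge0 .
\end{equation}
Let $x$ be a path on $[0,t]$ with $x(0)=0$. A set $G=\{v_1<\ldots<v_k\}\subset[0,t)$ cuts the circle of length $t$ into $k$ arcs. We start the network empty on each arc and, with $v_{k+1}=v_1+t$, define
\begin{align}
h(G)&=\sum_{i=1}^k\left(\alpha^TR^{-1}z(v_i,v_{i+1})+\beta^Tl(v_i,v_{i+1})\right)\nonumber\\
&=\alpha^TR^{-1}x(t)+\gamma^T\sum_{i=1}^kl(v_i,v_{i+1}).\label{eq:h}
\end{align}
For a finite nonempty set $F\subset[0,t)$, put
\begin{equation}\label{eq:omega}
\omega(F)=\sum_{\emptyset\ne G\subset F}(-1)^{|G|-1}e^{-h(G)} .
\end{equation}

\begin{lemma}\label{lem1}
\begin{itemize}
\item[(i)] $\omega(F)$ is nondecreasing in $F$, and $0\le\omega(F)\le e^{-g(x(t))}$.
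\item[(ii)] If $d(x)=0$ and the sets $F_N$ increase to a dense subset of $[0,t)$, then $\omega(F_N)\to e^{-g(x(t))}$.
\item[(iii)] If $d(x)>0$ and all $\gamma_i$ are positive, then $\sup_F\omega(F)<e^{-g(x(t))}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $F=\{u_0<\ldots<u_{N-1}\}$ and set $u_{k+N}=u_k+t$ for all integers $k$. For $j\le k$, let
\[
a_{jk}=\gamma^T\bigl(l(u_j,u_{k+1})-l(u_j,u_k)\bigr).
\]
Then $a_{j+N,k+N}=a_{jk}$. By \eqref{eq:mono}, $a_{jk}$ is nonnegative and nondecreasing in $j$. Take independent unit exponential variables $\eta_0,\ldots,\eta_{N-1}$, set $\eta_{k+N}=\eta_k$, and consider the events
\[
V_j=\{\eta_k\ge a_{jk}\text{ for all }j\le k<j+N\},\qquad 0\le j<N .
\]
Let $\emptyset\ne G\subset F$. Among the conditions that the events $V_j$ with $u_j\in G$ impose on $\eta_k$, the strongest comes from the last point of $G+t\mathbb{Z}$ that does not exceed $u_k$. Along the arc from $v_i$ to $v_{i+1}$, the corresponding thresholds add up to $\gamma^Tl(v_i,v_{i+1})$. Therefore
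\[
\PP\Bigl(\bigcap_{j:\,u_j\in G}V_j\Bigr)=\exp\Bigl(-\gamma^T\sum_il(v_i,v_{i+1})\Bigr),
\]
and \eqref{eq:h}, \eqref{eq:omega} and inclusion-exclusion give
\begin{equation}\label{eq:union}
\omega(F)=e^{-\alpha^TR^{-1}x(t)}\,\PP(V_0\cup\ldots\cup V_{N-1}).
\end{equation}
The same computation expresses $\omega(F')$, for $F'\subset F$, through the union of those $V_j$ for which $u_j\in F'$. Hence $\omega$ is nonnegative and nondecreasing.

Put $b_k=a_{k-N+1,k}$. Every $V_j$ is contained in $V_*=\{\eta_k\ge b_k\text{ for all }k\}$. We have $\PP(V_*)=e^{-\gamma^Ty}$, where
\[
y=\sum_{k=0}^{N-1}\bigl(l(u_{k+1}-t,u_{k+1})-l(u_{k+1}-t,u_k)\bigr)\ \ge0 .
\]
Using \eqref{eq:SP}, then periodicity, and then \eqref{eq:mono}, we find
\begin{align*}
x(t)+Ry&=\sum_{k=0}^{N-1}\bigl(z(u_{k+1}-t,u_{k+1})-z(u_{k+1}-t,u_k)\bigr)\\
&=\sum_{k=0}^{N-1}\bigl(z(u_k-t,u_k)-z(u_{k+1}-t,u_k)\bigr)\ \ge0 .
\end{align*}
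So $y\ge\lambda(x(t))$ by (F3). Together with \eqref{eq:g} and \eqref{eq:union}, this proves the upper bound.

(ii) For $u\in F_N$ we have $\omega(F_N)\ge\omega(\{u\})=e^{-h(\{u\})}$, and
\[
h(\{u\})-g(x(t))=\gamma^T\bigl(l(u,u+t)-\lambda(x(t))\bigr).
\]
This is right-continuous in $u$, so its infimum over a dense set is zero.

(iii) Now the last expression has an infimum $\delta>0$. Since $x$ is a path, (F1) allows us to partition $[0,t)$ into a finite number $M$ of intervals such that $\gamma^Tl(u,v)\le\delta/4$ whenever $u\le v$ lie in the same interval. The number $M$ does not depend on $F$.

If $\gamma^Ty\ge\gamma^T\lambda(x(t))+\delta/2$, then $\omega(F)\le e^{-g(x(t))-\delta/2}$. Assume the opposite. Take an interval of the partition that meets $F$, and let $u_i$ and $u_{i'}$ be its first and last points in $F$. The event
\[
V'=\{\eta_k<a_{ik}\text{ for some }i'\le k<i+N\}
\]
excludes each of $V_i,\ldots,V_{i'}$, because $a_{jk}\ge a_{ik}$ for $j\ge i$. Given $V_*$, the variables $\eta_k-b_k$, $0\le k<N$, are again independent unit exponentials. Moreover $a_{ik}\ge b_k$ for $i'\le k<i+N$, and
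\[
\sum_{k=i'}^{i+N-1}(a_{ik}-b_k)\ge\gamma^Tl(u_i,u_i+t)-\gamma^Tl(u_i,u_{i'})-\gamma^Ty\ge\delta/4 .
\]
Thus $\PP(V'\,|\,V_*)\ge1-e^{-\delta/4}$. There are at most $M$ events $V'$, and decreasing events of independent variables are positively correlated \cite{epw}. Given $V_*$, they therefore all occur with probability at least $(1-e^{-\delta/4})^M$, and then no $V_j$ occurs. Hence
\[
\omega(F)\le e^{-g(x(t))}\left(1-(1-e^{-\delta/4})^M\right).
\]
In both cases the bound is independent of $F$.
\end{proof}

Let $U_1,U_2,\ldots$ be independent, uniform on $[0,1)$ and independent of $X$. Let $\omega_N(t)$ be $\omega(\{0,tU_1,\ldots,tU_{N-1}\})$, computed for the restriction of $X$ to $[0,t]$. By Lemma~\ref{lem1}, $\omega_N(t)$ increases to a limit $\omega_\infty(t)\le e^{-g(X(t))}\le 1$.

\begin{theorem}\label{thm1}
Let $X$ be any L\'evy process in $\RR^n$ and $P$ any substochastic matrix with spectral radius less than one. For $q>0$ and $\alpha,\beta\in\RR_+^n$,
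\begin{align}
&Ee^{-\alpha^TW(\tau_q)-\beta^TL(\tau_q)}=\exp\left(-\int_0^\infty\frac{e^{-qt}}{t}\bigl(1-E\omega_\infty(t)\bigr)\de t\right)\label{eq:exact}\\
&\qquad\le\exp\left(-\int_0^\infty\frac{e^{-qt}}{t}\,E\left(1-e^{-\alpha^TR^{-1}\pi(X(t))-\beta^T\lambda(X(t))}\right)\de t\right).\label{eq:ineq}
\end{align}
If the network is stable, this also holds for $q=0$ and $\beta=0$.
\end{theorem}

\begin{proof}
Let $q>0$ and denote the left side of \eqref{eq:exact} by $\Lambda$. Let $0=\sigma_0<\sigma_1<\ldots$ be the epochs of an independent Poisson process of rate $\rho$, and put
\[
c_N=Ee^{-q\sigma_N-\alpha^TW(\sigma_N)-\beta^TL(\sigma_N)},\qquad
w_N=E\left[e^{-q\sigma_N}\omega(\{\sigma_0,\ldots,\sigma_{N-1}\})\right],
\]
where $\omega$ refers to the restriction of $X$ to $[0,\sigma_N]$. The pieces of $X$ between consecutive epochs, together with their durations, are independent and identically distributed. So a set $G$ in \eqref{eq:omega} whose arcs consist of $N_1,\ldots,N_k$ pieces contributes $(-1)^{k-1}c_{N_1}\cdots c_{N_k}$ to $w_N$. Choosing $G$ and one of its $k$ points is the same as choosing one of the $N$ epochs and a composition $N=N_1+\ldots+N_k$ into positive parts. Consequently,
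\[
\frac{w_N}{N}=\sum_{k=1}^N\frac{(-1)^{k-1}}{k}\sum_{N_1+\ldots+N_k=N}c_{N_1}\cdots c_{N_k}.
\]
This means that $1+\sum_{N\ge1}c_Ns^N=\exp(\sum_{N\ge1}w_Ns^N/N)$ as formal power series. Both $c_N$ and, by Lemma~\ref{lem1}(i), $w_N$ lie between $0$ and $(\rho/(\rho+q))^N$. We may therefore put $s=1$.

Now $\sum_{N\ge1}c_N=\rho\Lambda/q$. Conditioning on $\sigma_N$, which has a gamma density, gives
\[
\frac{w_N}{N}=\int_0^\infty\frac{e^{-qt}}{t}\,e^{-\rho t}\frac{(\rho t)^N}{N!}\,E\omega_N(t)\,\de t .
\]
We divide the resulting identity by its special case $\alpha=\beta=0$, in which $\Lambda=\omega_N(t)=1$, and obtain
\[
\frac{q+\rho\Lambda}{q+\rho}=\exp\left(-\int_0^\infty\frac{e^{-qt}}{t}\sum_{N\ge1}e^{-\rho t}\frac{(\rho t)^N}{N!}\bigl(1-E\omega_N(t)\bigr)\de t\right).
\]
As $\rho\to\infty$, the inner sum tends to $1-E\omega_\infty(t)$. It is bounded by
\[
1-E\omega_1(t)=E\left(1-e^{-\alpha^TW(t)-\beta^TL(t)}\right),
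\]
which by (F1) is at most a constant times $E(1\wedge\sup_{s\le t}|X(s)|)$. The latter is $O(\sqrt t)$ as $t\downarrow0$: a jump larger than one occurs with probability $O(t)$, and Doob's inequality applies to the rest. Dominated convergence now gives \eqref{eq:exact}, and Lemma~\ref{lem1}(i) gives \eqref{eq:ineq}. The case $q=0$ follows by letting $q\downarrow0$, as both integrands are nonnegative.
\end{proof}

Taking $\beta=0$ and $\alpha=(I-P)a$ gives the inequality announced in the introduction. In particular $a=(1,\ldots,1)^T$ is allowed. Theorem~\ref{thm1} also turns Kac's formula for the mean \cite{kac} into a bound that is valid in every network.

\begin{corollary}\label{cor1}
For $q>0$, and for $q=0$ if the network is stable,
\begin{equation}\label{eq:mean}
EW(\tau_q)\ge\int_0^\infty\frac{e^{-qt}}{t}\,E\left[R^{-1}\pi(X(t))\right]\de t ,
\end{equation}
where infinite values are allowed.
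\end{corollary}

\begin{proof}
By Jensen's inequality, $EW_i(\tau_q)\ge-\varepsilon^{-1}\log Ee^{-\varepsilon W_i(\tau_q)}$. Apply \eqref{eq:ineq} and let $\varepsilon\downarrow0$, using monotone convergence.
\end{proof}

\bigskip
\noindent{\bf The case of equality}

\smallskip\noindent
We first show that Gaussian elimination turns a synchronized network into ordered parallel queues. Let $K$ satisfy (S1) and (S2). Moving the stations of $D$ to the front does not affect (S1), so we assume that $D=\{1,\ldots,m\}$, where $0\le m\le n$. As a nonsingular M-matrix, $R$ has a factorization
\[
R=AB,
\]
where $A$ is lower triangular with unit diagonal, $B$ is upper triangular with positive diagonal, and all off-diagonal entries of $A$ and $B$ are nonpositive (Chapter~6 of \cite{bp}). In particular $A^{-1}\ge0$ and $B^{-1}\ge0$.

\begin{lemma}\label{lem2}
Let $x$ be a path with $x(0)=0$ and $x(t)-x(s)\in K$ for all $s<t$. Put $y=A^{-1}x$ and $\tilde z=y+\tilde l$, where
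\[
\tilde l_i(t)=-y_i(t)\quad\text{for }i\le m,\qquad \tilde l_i(t)=-\inf_{0\le s\le t}y_i(s)\quad\text{for }i>m .
\]
\begin{itemize}
\item[(i)] There are constants $c_i\ge0$, not depending on $x$, such that $y_{i+1}-c_iy_i$ is nondecreasing for $m<i<n$.
\item[(ii)] The solution of \eqref{eq:SP} is $z=A\tilde z$, $l=B^{-1}\tilde l$.
\item[(iii)] The restriction of $x$ to any interval $[0,t]$ has $d(x)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\zeta\in\RR^n$, let $\zeta^\oplus$ have coordinates $0$ for $i\le m$ and $\zeta_i^+$ for $i>m$. We start by showing that
\begin{equation}\label{eq:static}
A^{-1}\pi(\xi)=(A^{-1}\xi)^\oplus,\qquad B\lambda(\xi)=(A^{-1}\xi)^\oplus-A^{-1}\xi,\qquad\xi\in K .
\end{equation}
Fix $i$ and put $f_+(\xi)=(A^{-1}\pi(\xi))_i$ and $f_-(\xi)=(B\lambda(\xi))_i$. Then $f_+-f_-$ is the linear form $(A^{-1}\xi)_i$, and $f_+\ge\pi_i\ge0$. The function $f_+$ involves only $\pi_1,\ldots,\pi_i$, and $f_-$ involves only $\lambda_i,\ldots,\lambda_n$. So $f_+=0$ on $K$ if $i\le m$, and $f_+f_-=0$ on $K$ for every $i$, by (S1) and \eqref{eq:LCP}.

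It remains to see that $f_-\ge0$ on $K$ if $i>m$. Suppose that $f_-(\xi)<0$, and choose $\xi'\in K$ with $\pi_i(\xi')>0$. The linear form is positive at $\xi$ and at $\xi'$, hence on the segment joining them. This segment is then the disjoint union of the nonempty, relatively open sets $\{f_-<0\}$ and $\{f_+>0\}$, which is impossible. This proves \eqref{eq:static}.

(i) Let $m<i<n$, $\xi\in K$ and $\zeta=A^{-1}\xi$. If $\zeta_i>0$, then \eqref{eq:static} shows that $\pi_k(\xi)>0$ for some $k\le i$. By (S1), $\lambda_j(\xi)=0$ for all $j>i$, and so $\zeta_{i+1}\ge0$. Thus the pairs $(\zeta_i,\zeta_{i+1})$ form a convex cone that misses the open quadrant $(0,\infty)\times(-\infty,0)$. Separating the two, we find $c,c'\ge0$, not both zero, with $c'\zeta_{i+1}\ge c\zeta_i$ on $A^{-1}K$. Since $\zeta_i$ takes a positive value, $c'>0$, and we take $c_i=c/c'$.

(ii) Define $z=A\tilde z$ and $l=B^{-1}\tilde l$. Then $z=x+Rl$ and $z_D=0$. For $i>m$, $l_i$ is a nonnegative combination of $\tilde l_i,\ldots,\tilde l_n$, so it is nondecreasing. From $z_D=0$ we get $l_D=-(R_{DD})^{-1}(x_D+R_{DD^c}l_{D^c})$. This is nondecreasing by (S2), because $R_{DD^c}\le0$.

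Next we show that $z(t)\ge0$. Take times $t=s_0>s_1>\ldots>s_N\ge0$ and put $\zeta^j=y(t)-y(s_j)$. Let $w_i=0$ for $i\le m$ and $w_i=\max_j\zeta_i^j$ for $i>m$. As $\tilde z(t)$ is a limit of such vectors, it suffices to prove that $Aw\ge0$. By (i), an increment of $y$ whose $i$th coordinate is nonnegative, $i>m$, has all later coordinates nonnegative. We can therefore successively choose $0=j_m\le j_{m+1}\le\ldots\le j_n$ with $w_i=\zeta_i^{j_i}$ for $i>m$. For $k>m$, the increment $\Delta^k=\zeta^{j_k}-\zeta^{j_{k-1}}$ has $\Delta^k_k\ge0$, and hence $\Delta_i^k\ge0$ for all $i\ge k$. It follows that $w_i=\sum_{m<k\le i}(\Delta^k_i)^+$. For fixed $i$, the vector $w'=\sum_{m<k\le i}(\Delta^k)^\oplus$ thus has $w_i'=w_i$ and $w'_j\ge w_j$ for $j<i$. By the signs of the entries of $A$ and by \eqref{eq:static},
\[
(Aw)_i\ge(Aw')_i=\sum_{m<k\le i}\pi_i(A\Delta^k)\ge0 .
\]

Finally, let $m<i\le j$. If one of $c_i,\ldots,c_{j-1}$ is zero, then $y_j$ is nondecreasing and $\tilde l_j=0$. Otherwise $\tilde z_j\ge c_i\cdots c_{j-1}\tilde z_i$ and $\tilde z_i\ge z_i$, so $\tilde z_j$ is positive whenever $z_i$ is. In both cases $\int z_i\,\de\tilde l_j=0$. Hence $\int z_i\,\de l_i=0$, and $(z,l)$ solves \eqref{eq:SP}.

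(iii) The periodic extension of $x$ has its increments in $K$, so (ii) applies to each rotation. In view of \eqref{eq:static}, it suffices to find, for each $\varepsilon>0$, a point $u$ with
\begin{equation}\label{eq:cycle}
y_i(v)-y_i(u)\ge\min(y_i(t),0)-\varepsilon\qquad\text{for }u\le v\le u+t,\ i>m .
\end{equation}
If $c_k=0$, the coordinates after the $k$th are nondecreasing and satisfy \eqref{eq:cycle} for every $u$. Discarding these and rescaling the others, we may assume that $m<n$ and that all $c_i$ equal one.

There is then a path $H$ of period $t$ such that $y_i-H$ is monotone for every $i>m$. Indeed, if $y_{m+1}(t)\ge0$, take $H(v)=y_{m+1}(v)-vy_{m+1}(t)/t$. If $y_n(t)\le0$, do the same with $y_n$. In the remaining case $y_k(t)\le0\le y_{k+1}(t)$ for some $k$, and we take a convex combination of $y_k$ and $y_{k+1}$ that vanishes at $t$. The monotone function $y_i-H$ changes by $y_i(t)$ over a period. Therefore every $u$ with $H(u)\le\inf H+\varepsilon$ satisfies \eqref{eq:cycle}.
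\end{proof}

\begin{theorem}\label{thm2}
Let $X$ and $P$ be as in Theorem~\ref{thm1}. Fix $q>0$, or let $q=0$ and assume that the network is stable; in the latter case $\beta=0$ throughout. The following are equivalent.
\begin{itemize}
\item[(a)] The network is synchronized.
\item[(b)] For all $\alpha,\beta\in\RR^n_+$,
\begin{align}
&Ee^{-\alpha^TZ(\tau_q)-\beta^TL(\tau_q)}\nonumber\\
&\qquad=\exp\left(-\int_0^\infty\frac{e^{-qt}}{t}\,E\left(1-e^{-\alpha^T\pi(X(t))-\beta^T\lambda(X(t))}\right)\de t\right).\label{eq:identity}
\end{align}
\item[(c)] Equality holds in \eqref{eq:ineq} for one pair $\alpha,\beta\in\RR^n_+$ such that all coordinates of $\alpha+\beta$ are positive.
\item[(d)] For almost every $t>0$, the restriction of $X$ to $[0,t]$ has $d=0$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(d). As $K$ is closed and $X$ is right-continuous, almost surely all increments of $X$ lie in $K$. Apply Lemma~\ref{lem2}(iii).

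(d)$\Rightarrow$(b). By Lemma~\ref{lem1}(ii), equality holds in \eqref{eq:ineq} for all $\alpha,\beta$. Let $\{(t_k,\xi^k)\}$ be a Poisson process on $(0,\infty)\times\RR^n$ with intensity $t^{-1}e^{-qt}\,\de t\,\PP(X(t)\in\de\xi)$. The right side of \eqref{eq:ineq} is the transform of $\sum_k(R^{-1}\pi(\xi^k),\lambda(\xi^k))$. Therefore
\begin{equation}\label{eq:poisson}
(Z(\tau_q),L(\tau_q))\sim\sum_k\bigl(\pi(\xi^k),\lambda(\xi^k)\bigr),
\end{equation}
where the second components are omitted if $q=0$. This is \eqref{eq:identity}.

(b)$\Rightarrow$(c). Replace $\alpha$ by $(R^{-1})^T\alpha\ge0$ in \eqref{eq:identity}.

(c)$\Rightarrow$(d). The integral in \eqref{eq:exact} is finite, because the left side is positive. Equality in \eqref{eq:ineq} therefore forces $\omega_\infty(t)=e^{-g(X(t))}$ almost surely, for almost every $t$. Apply Lemma~\ref{lem1}(iii).

(d)$\Rightarrow$(a). Let $S$ be the union of the supports of the vectors $X(t)$, $t>0$. It is closed under addition. Hence the closure $K$ of the set of positive multiples of its points is a convex cone. We verify (S1) and (S2) for this cone in three steps.

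{\em Step 1.} Let $\xi,\xi'\in S$ and $0<\theta<1$. Let $\bar x$ be the path on $[0,1]$ that starts at $0$ and has velocity $\xi$ on $[0,\theta]$ and $\xi'$ on $[\theta,1]$. We claim that $d(\bar x)=0$.

Fix $\varepsilon>0$, and let $\xi$ be in the support of $X(s)$. Call an interval of length $s$ a $\xi$-block if the increment of $X$ over it is within $\varepsilon$ of $\xi$, and $X$ stays within distance $C$ of its value at the left endpoint. For large $C$ this has positive probability, and the same goes for $\xi'$. For each integer $M$, with positive probability $X$ begins with $\lfloor\theta M\rfloor$ $\xi$-blocks, continues with $M-\lfloor\theta M\rfloor$ $\xi'$-blocks, and moves by at most $C$ during the next unit of time. Choose $t$ in this last interval such that $d=0$ almost surely on $[0,t]$. On the event just described, $X/M$ on $[0,t]$ is, after a change of time, within $\varepsilon+O(1/M)$ of $\bar x$. The claim follows because $d$ is Lipschitz, homogeneous and invariant under changes of time.

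{\em Step 2.} Write $i\prec j$ if some $\xi\in K$ underloads $i$ and overloads $j$. By continuity and homogeneity, such a $\xi$ can be found in $S$. By \eqref{eq:LCP} we never have $i\prec i$. We show that $\prec$ is transitive.

Let $\xi\in S$ witness $i\prec j$ and let $\xi'\in S$ witness $j\prec k$. The continuous function $\pi_j-\lambda_j$ is positive at $\xi$ and negative at $\xi'$. So there is a point $\bar\xi=\theta\xi+(1-\theta)\xi'\in K$, with $0<\theta<1$, at which $\pi_j(\bar\xi)=\lambda_j(\bar\xi)=0$. For the continuous path $\bar x$ of Step~1 the infimum in \eqref{eq:d} is attained. Hence there is a $u$ with
\[
l(u,u+1)=\lambda(\bar\xi),\qquad z(u,u+1)=\pi(\bar\xi).
\]
On $[u,u+1]$ the path begins and ends with a linear piece of velocity $\xi$ or $\xi'$. A station that is underloaded by the first velocity loses capacity, so it is underloaded by $\bar\xi$. A station that is overloaded by the last velocity is nonempty at time $u+1$ by \eqref{eq:mono}, so it is overloaded by $\bar\xi$. Station $j$ is neither. Therefore the first velocity is $\xi$ and the last is $\xi'$. But then $\bar\xi$ underloads $i$ and overloads $k$, that is, $i\prec k$.

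Thus $\prec$ is a strict partial order. Any numbering in which $i\prec j$ implies $i<j$ satisfies (S1).

{\em Step 3.} Condition (d) does not involve $q$, so \eqref{eq:poisson} holds for $q=1$. It shows that $Z_D(\tau_1)=0$, and hence that $Z_D$ vanishes identically. For $i\notin D$, the probability $\PP(\pi_i(X(t))>0)$ is positive for some $t$, and so, by stochastic continuity, for all $t$ in an interval. With positive probability the Poisson sum in \eqref{eq:poisson} therefore exceeds any given level in all coordinates $i\notin D$.

Take $\xi\in S$, with $s$, $\varepsilon$ and $C$ as in Step~1. By the above there is a $t$ such that, with positive probability, $Z_i(t)>\kappa C$ for all $i\notin D$ and $[t,t+s]$ is a $\xi$-block. On this event, by (F1), no station outside $D$ empties during $[t,t+s]$, so $L_{D^c}$ is constant there. Since $Z_D=0$,
\[
(R_{DD})^{-1}\bigl(X_D(t+s)-X_D(t)\bigr)=-\bigl(L_D(t+s)-L_D(t)\bigr)\le0 .
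\]
Letting $\varepsilon\downarrow0$ gives (S2) on $S$, and hence on $K$.
\end{proof}

The decomposition of \cite{bbrw,kb} now extends to networks with feedback, together with a Wiener-Hopf factorization at every station.

\begin{corollary}\label{cor2}
Let the network be synchronized and numbered as in (S1).
\begin{itemize}
\item[(i)] For $q>0$ and every $k$, the vectors $(Z_1,\ldots,Z_k)(\tau_q)$ and $(L_k,\ldots,L_n)(\tau_q)$ are independent.
\item[(ii)] If the network is stable, $Z^*$ is a sum of $n$ independent, nonnegative, infinitely divisible vectors, the $k$th of which has its first $k-1$ coordinates equal to zero.
\end{itemize}
\end{corollary}

\begin{proof}
By (S1) and \eqref{eq:LCP}, no Poisson point in \eqref{eq:poisson} contributes to both vectors in (i). For (ii), group the points according to the first nonzero coordinate of $\pi(\xi^k)$.
\end{proof}

Suppose that the network is synchronized and stable, that $m<n$, and that $X$ has no negative jumps. Then $Y=A^{-1}X$ has none either, and $Y_n=B_{nn}(R^{-1}X)_n$ has a negative mean, so all $c_i$ in Lemma~\ref{lem2} are positive. After rescaling, and after removing repeated coordinates, $Y_{m+1},\ldots,Y_n$ is an input of the kind studied in \cite{kb}. The product formula of that paper then gives the transform of $Z^*$ through $Z=A\tilde Z$.

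\bigskip
\noindent{\bf Networks with a single source}

\smallskip\noindent
Let $J$ be any real L\'evy process, and let
\begin{equation}\label{eq:single}
X(t)=vJ(t)+ct,\qquad v\in\RR^n_+\setminus\{0\},\quad c\in\RR^n .
\end{equation}
For instance, station $i$ receives a fraction $v_i$ of one external stream and $c=-Rr$. Write $Q_\theta$ for the content process of a single queue with net input $J(t)-\theta t$, and put
\[
\Psi_\theta(p,a)=Ee^{-aQ_\theta(\tau_p)},\qquad p,a\ge0,
\]
where $p=0$ refers to the steady state.

\begin{theorem}\label{thm3}
For every routing matrix $P$ as in Theorem~\ref{thm1}, the network with input \eqref{eq:single} is synchronized, so that \eqref{eq:identity} holds. If it is stable, then for $\alpha\in\RR^n_+$,
\begin{equation}\label{eq:product}
Ee^{-\alpha^TZ^*}=\prod_{\theta\in\Theta}\frac{\Psi_\theta\bigl(f(\theta),f'(\theta+)\bigr)}{\Psi_\theta\bigl(f(\theta),f'(\theta-)\bigr)},\qquad f(u)=\alpha^T\pi(uv+c),
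\end{equation}
where $\Theta$ is the finite set of break points of the piecewise linear map $u\mapsto\pi(uv+c)$.
\end{theorem}

\begin{proof}
Take $K=\{uv+sc\,|\,u\in\RR,\ s\ge0\}$. By homogeneity and continuity, it suffices to check (S1) and (S2) at the points $uv+c$. As $u$ increases, $\lambda(uv+c)$ decreases and $\pi(uv+c)$ increases. The sets of underloaded stations are therefore nested. Number the stations so that each of these sets is an initial segment. Then (S1) holds.

For all large $u$, every station outside $D$ is overloaded. Then $\lambda_{D^c}=0$ and $\pi_D=0$, so that $(R_{DD})^{-1}(uv+c)_D=-\lambda_D\le0$. As $(R_{DD})^{-1}v_D\ge0$, this inequality persists for all smaller $u$, which is (S2).

Now assume stability and let $\mu=EJ(1)$. If $R^{-1}\xi\le0$, then $\pi(\xi)=0$. So $\pi(uv+c)$ vanishes for all $u$ up to some number larger than $\mu$. Hence every $\theta\in\Theta$ exceeds $\mu$, and the queues $Q_\theta$ are stable. Comparing, at each break point below $u$, the affine pieces of $f$ to its left and to its right gives the telescoping sum
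\[
1-e^{-tf(u)}=\sum_{\theta\in\Theta}e^{-tf(\theta)}\left(e^{-f'(\theta-)t(u-\theta)^+}-e^{-f'(\theta+)t(u-\theta)^+}\right).
\]
Put $u=J(t)/t$, so that $tf(u)=\alpha^T\pi(X(t))$, and insert this into \eqref{eq:identity} with $q=0$. The numbers $f(\theta)$ and $f'(\theta\pm)$ are nonnegative. By \eqref{eq:spitzer}, the term with index $\theta$ gives the corresponding factor of \eqref{eq:product}.
\end{proof}

For tandem and tree networks, \eqref{eq:product} is the quasi-product form of \cite{kw1992,ddr}. For those networks \eqref{eq:poisson} can also be read off the Poisson description of the convex minorant of a L\'evy process \cite{pub}. What Theorem~\ref{thm3} adds is that no assumption on the routing or on the order of the rates is needed.

If $J$ has no negative jumps, let $\varphi_\theta(a)=\log Ee^{-aJ(1)}+\theta a$. For $\theta>\mu$ and $p>0$, the single-queue transforms are \cite{dm}
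\begin{equation}\label{eq:PK}
\Psi_\theta(p,a)=\frac{p}{\varphi_\theta^{-1}(p)}\cdot\frac{\varphi_\theta^{-1}(p)-a}{p-\varphi_\theta(a)},\qquad
\Psi_\theta(0,a)=\frac{(\theta-\mu)a}{\varphi_\theta(a)},
\end{equation}
with the removable singularities filled in. So \eqref{eq:product} is a Pollaczek-Khinchin formula for the whole network. If moreover $J(1)$ has finite variance, and we write $\pi(uv+c)=\sum_{\theta\in\Theta}\Delta_\theta(u-\theta)^+$ with $\Delta_\theta\in\RR^n$, then \eqref{eq:poisson} gives
\begin{equation}
EZ^*=\sum_{\theta\in\Theta}\Delta_\theta\,EQ_\theta(\tau_0)=\frac{{\rm Var}\,J(1)}{2}\sum_{\theta\in\Theta}\frac{\Delta_\theta}{\theta-\mu}\,.
\end{equation}

As an example with splitting, merging and feedback, take the central server network. Station~1 receives $J$ and sends a fraction $p_i>0$ of its output to station $i\ge2$, where $\sum_ip_i<1$. Each station $i\ge2$ returns all its output to station~1. With processing rates $r_1,\ldots,r_n$, let $b(s)=s-\sum_{i\ge2}\min(p_is,r_i)$, which is strictly increasing. Substitution in \eqref{eq:LCP} shows that
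\[
\pi_1(uv+c)=\bigl(u-b(r_1)\bigr)^+,\qquad \pi_i(uv+c)=\bigl(p_i\min(b^{-1}(u),r_1)-r_i\bigr)^+,\quad i\ge2 .
\]
Thus $\Theta$ consists of $b(r_1)$ and of the numbers $b(r_i/p_i)$ with $r_i<p_ir_1$, and \eqref{eq:product} gives the joint law of all $n$ buffers.

\bigskip
\noindent{\bf Remark 1.}
Synchronized networks may also have many sources. Let $X(t)=J(t)-Rrt$, where $J$ is any $n$-dimensional subordinator and $r\ge0$. Assume only that
\[
p_{k,k+1}r_k\ge r_{k+1},\qquad1\le k<n .
\]
This is the tandem network of \cite{kella1993,kb} with arbitrary further routes added, forwards or backwards. Take $K=\{a-sRr\,|\,a\ge0,\ s\ge0\}$, so that $D=\emptyset$. At $\xi=a-sRr$, (F3) shows that the vector $o=sr-\lambda$ is nonnegative, and $\pi=a+P^To-o$. If $\lambda_k=0$, then
\[
\pi_{k+1}\ge p_{k,k+1}sr_k-o_{k+1}\ge\lambda_{k+1},
\]
which forces $\lambda_{k+1}=0$. Hence (S1) holds, and Theorem~\ref{thm2} gives the law of the network.

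\bigskip
\noindent{\bf Remark 2.}
Since $R^{-1}\pi(\xi)\ge(R^{-1}\xi)^+$, the bound \eqref{eq:mean} is always at least as good as the one obtained by reflecting each coordinate of $R^{-1}X$ separately. For a case that is not synchronized, take two stations in tandem with $X_1(t)=B_0(t)-B_1(t)-t$ and $X_2(t)=B_1(t)-B_2(t)$, where the $B_i$ are independent standard Brownian motions. This network has product form \cite{hw}, and $EW_2(\tau_0)=E(Z_1^*+Z_2^*)=2$. Separate reflection gives the lower bound $1$. Formula \eqref{eq:mean} gives
\[
E\left[\max\bigl(0,B_0(1)-B_1(1),B_0(1)-B_2(1)\bigr)^2\right]=\frac43+\frac{\sqrt3}{2\pi}\approx1.61 .
\]

\bigskip
\noindent{\bf Remark 3.}
Theorem~\ref{thm2} characterizes the validity of Spitzer's formula. It does not exclude explicit expressions of another kind, such as those in \cite{bi,fr,hw}. The positivity required in its condition (c) cannot be dropped. For $R=I$, equality holds in \eqref{eq:ineq} for every input as soon as $\alpha+\beta$ has only one nonzero coordinate, because only one queue is then involved.

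\end{document}
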